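# How Much Better Than SGD Can Sharpness-Aware Minimization Generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) often generalizes better than stochastic gradient descent (SGD), but the size of its advantage on standard learning problems is unknown. We study classification in Gaussian single-index models with an arbitrary, unknown link of information exponent $k\ge2$. We prove that one pass of per-example SAM on a two-layer leaky ReLU network, followed by a standard refit of the output layer, reaches the Bayes error up to any $\epsilon$ from $\tilde O(d^{k/2})$ samples in time $\tilde O(d^{k/2+1})$. This holds for every fixed perturbation radius, with the logistic or the linear loss, and matches the statistical-query and low-degree lower bounds up to logarithms. One-pass SGD on the same network with the linear loss needs $\tilde\Omega(d^{k-1})$ samples, however it is tuned. The gain arises because the ascent step makes each activation depend on the norm of the input, which amplifies the weak signal available at initialization.

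## 1 Introduction

SAM (Foret et al., 2021) evaluates each gradient after a normalized ascent step. This small change improves the test accuracy of many neural networks. Much of the theory explains the improvement through the Hessian of a smooth loss (Bartlett et al., 2023; Wen et al., 2023).

Z. Chen et al. (2023) identified a nonsmooth effect: the ascent step can flip ReLU activations. They used it to show that SAM generalizes in a regime where small-step SGD does not. In their data, one patch contains the signal without any noise, and SAM helps by not fitting the other patches. Their result leaves open whether SAM helps when the feature is computationally hard to find, whether the advantage survives tuning of SGD, and how SAM compares with the best efficient algorithm.

We address these questions in the Gaussian single-index model, the standard benchmark for feature learning. Its difficulty is measured by an integer $k$. Online SGD uses about $d^{k-1}$ samples (Ben Arous et al., 2021), while the statistical-query and low-degree lower bounds are about $d^{k/2}$ (Damian et al., 2024). The smaller rate has been attained by spectral estimators and by gradient methods with added smoothing or noise. We show that the ordinary SAM step attains it.

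**Theorem 1.1 (Informal statement of Theorems 3.1 and 4.2).** Consider any Gaussian single-index classification problem with exponent $k\ge2$. Train a two-layer leaky ReLU network of large constant width and unit-norm weights in one pass, and then refit its output layer.

1. **For SGD** with the linear loss, $\tilde\Omega(d^{k-1})$ samples are needed to beat the test loss of a constant predictor, for all learning rates and batch sizes.
2. **For SAM** with the linear or logistic loss and any fixed radius, $\tilde O(d^{k/2})$ samples bring the test loss and test error within $\epsilon$ of their Bayes values.

The contributions are the following.

- To our knowledge, this is the first proof that a standard optimizer with a standard activation attains the $d^{k/2}$ rate for every link. It uses one pass, $O(d)$ memory and $O(d)$ time per sample.
- We identify a new mechanism for SAM. The biases move by themselves to a position where the perturbed activations respond to fluctuations of $\|x\|_2$. For $k\ge3$ this raises the signal in the gradient by a power of $d$.
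- We complement this with a lower bound for SGD that allows arbitrary adaptive learning rates, so tuning cannot close the gap of $d^{k/2-1}$.

**Notation.** We write $L=\log d$, $\bar q=\sqrt{1-q^2}$, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\mathrm{He}_l$ for the monic Hermite polynomials. Limits are taken as $d\to\infty$ with the link, the width and the constants $\rho,\nu,\alpha$ below fixed. The letters $c,C$ denote positive constants independent of $d$. A quantity is *negligible* if its absolute value is at most $e^{-cL^2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $L$.

## 2 Preliminaries

### 2.1 Data Distribution

**Definition 2.1.** Let $\mu\in\mathbb R^d$ be a unit vector, and let $\pi:\mathbb R\to[0,1]$ be measurable and not almost everywhere constant. An example $(x,y)\in\mathbb R^d\times\{\pm1\}$ satisfies
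$$x\sim N(0,I_d),\qquad s=\langle\mu,x\rangle,\qquad \mathbb P(y=1\mid x)=\pi(s).$$
Its *information exponent* is $k=\min\{l\ge1:\mathbb E[y\,\mathrm{He}_l(s)]\ne0\}$. We set $p=\min_{j=\pm1}\mathbb P(y=j)$ and $j^*=\operatorname{sign}\mathbb E[y\,\mathrm{He}_k(s)]$.

The link need not be smooth or monotone, and the label noise may depend on $s$. For example, $y=\operatorname{sign}(s^3-2s\log2)$ has $k=3$, also after random flips at any rate below $1/2$.

Every function of a binary label is affine in that label. Hence $k$ equals the *generative exponent* of Damian et al. (2024), and no transformation of the labels can lower it.

### 2.2 Neural Network and Training Loss

Let $\sigma(u)=\max\{u,\alpha u\}$ with $0<\alpha<1$ and $\sigma'(0)=1$. The network is
$$f(\Theta,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\sigma(\langle w_{j,r},x\rangle+b_{j,r}),\qquad \Theta=(w_{j,r},b_{j,r})_{j,r}.$$
It is trained on $\ell(yf)$, where $\ell$ is the logistic loss $\log(1+e^{-t})$ or the linear loss $-t$. *Test loss* always means population logistic loss, and *test error* means the probability of misclassification. Their Bayes values are their infima over all predictors.

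### 2.3 Training Algorithm

**Algorithm 1.** Draw the $w_{j,r}$ independently and uniformly from the unit sphere, and set $b_{j,r}=0$.

*Stage 1.* Repeat the following $T$ times, each time with a fresh example $(x,y)$.

1. Take the ascent step
$$\tilde\Theta=\Theta+\tau\frac{\nabla_\Theta\ell(yf(\Theta,x))}{\|\nabla_\Theta\ell(yf(\Theta,x))\|_2}.$$
2. The gradient at $\tilde\Theta$ for neuron $(j,r)$ is $-\psi_{j,r}\cdot(x,1)/m$, where
$$\psi_{j,r}=-\ell'(yf(\tilde\Theta,x))\,jy\,\sigma'(\langle\tilde w_{j,r},x\rangle+\tilde b_{j,r}).$$
3. For each neuron, with $z=\langle w,x\rangle$, update
$$w\leftarrow\frac{w+\eta\psi(x-zw)}{\|w+\eta\psi(x-zw)\|_2},\qquad b\leftarrow b+\eta_b(\psi-\kappa b).\tag{1}$$

*Stage 2.* Freeze the weights and redraw the biases independently from $N(0,1)$. Train
$$f_v(x)=\sum_{j,r}v_{j,r}\,\sigma(\langle w_{j,r},x\rangle+b_{j,r})$$
from $v=0$ by $d$ steps of online SGD on the logistic loss, with step size $d^{-1/2}$ and projection onto $\{\|v\|_1\le d^{1/4}\}$. Output the average iterate.

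Stage 1 is SAM with batch size one, weight normalization and weight decay $\kappa$. Setting $\tau=0$ gives SGD. Stage 2 is the customary way to turn learned features into a predictor (Damian et al., 2022).

## 3 Result for SGD

The lower bound covers a class of updates wider than SGD. At step $t$, draw a fresh batch of a predetermined size $B_t$, put $z_i=\langle w_t,x_i\rangle$, and set
$$w_{t+1}=\frac{w_t+\sum_i\psi_i(x_i-z_iw_t)}{\|w_t+\sum_i\psi_i(x_i-z_iw_t)\|_2}.\tag{2}$$
The coefficients $\psi_i$ may be arbitrary measurable functions of the past and of $(y_i,z_i)_{i\le B_t}$.

Under SGD with the linear loss, every neuron follows (2), whatever the activation, learning rates, batch sizes and bias dynamics. A single neuron follows (2) under any loss.

**Theorem 3.1.** Let $k\ge2$. Suppose that each of the $2m$ weight vectors starts uniformly on the sphere and follows (2), using $n\le d^{k-1}/L^{4k}$ examples in total. Then, w.o.p.:

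1. Every weight vector satisfies $|\langle w_t,\mu\rangle|\le L/\sqrt d$ at all times.
2. For all biases and all $v$ with $\|v\|_1\le d^{1/4}$, the test loss of $f_v$ is at least that of the best constant predictor minus $o(1)$. Moreover, $\mathbb P(yf_v(x)\le d^{-1/5})\ge p-o(1)$.

Since $\pi$ is not constant, the best constant predictor has test loss strictly above the Bayes value. The exponent $k-1$ is known under restrictions on the step size (Ben Arous et al., 2021; Barzilai and Shamir, 2026). The purpose of Theorem 3.1 is to make the comparison independent of tuning.

### 3.1 Analysis of Mini-Batch SGD

Let $q=\langle w,\mu\rangle$. Given $(y,z)$, the component of $x-zw$ along $\mu$ has mean of order at most $|q|^{k-1}$, up to logarithms. Small steps therefore collect little signal. Large steps collect more, but normalization then shrinks the overlap already gained. Appendix B handles both effects with the potential $\exp(cdq^2)$.

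## 4 Result for SAM

Write $\rho=\tau/\sqrt{2m}$ for the radius relative to the Frobenius norm of the weights.

**Condition 4.1.** The relative radius $\rho>0$ is an arbitrary constant, and the following hold.

1. The constants $\nu,\alpha$ satisfy $0<\nu\le\nu_0$ and $0<\alpha\le\nu/2$, where $\nu_0=\nu_0(k,p,\rho)$ is defined in (9).
2. With $\gamma=d^{-(\max\{k,2\}-2)/4}$,
$$\eta=\frac{\gamma}{dL^4},\qquad \eta_b=\frac1{L^2},\qquad \kappa=\frac{\nu}{\rho\sqrt d},\qquad T=\Big\lceil\frac{dL^6}{\gamma^2}\Big\rceil=\big\lceil d^{\max\{k/2,1\}}L^6\big\rceil.$$

These choices depend on the link only through $k$ and $p$.

**Theorem 4.2.** Let $k\ge1$, and run Algorithm 1 with either loss under Condition 4.1. There are constants $K,c>0$, independent of $d$ and $m$, such that the following hold.

1. With probability tending to one, every neuron with $j=j^*$ and $\langle w_0,\mu\rangle\ge K/\sqrt d$ ends Stage 1 with
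$$q:=\langle w_T,\mu\rangle\ge c,\qquad \|w_T-q\mu-\bar q\,w_0\|_2=o(1).$$
2. For all $\epsilon,\delta\in(0,1)$ there is $m_0$, independent of $d$, with the following property. If $m\ge m_0$ is fixed and $d$ is large, then with probability at least $1-\delta$ the test loss and test error of the output exceed their Bayes values by at most $\epsilon$.

The algorithm uses $T+d$ examples and $O(mdT)$ arithmetic operations. For the example after Definition 2.1, SAM needs $\tilde O(d^{3/2})$ samples and SGD needs $\tilde\Omega(d^2)$.

By part 1, projecting $w_0$ out of $w_T$ recovers the direction of $\mu$ with vanishing error. This also applies to real-valued labels of generative exponent $k$. In that case $\mathbb E[\mathrm{He}_l(s)\mid y]$ vanishes for $1\le l<k$ but not for $l=k$, so some thresholding of $y$ has information exponent $k$.

### 4.1 Signal Amplification by the Input Norm

The proof has three parts.

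**The biases place themselves.** Let $R=\sqrt{1+\|x\|_2^2}$. Once all preactivations are negative, the ascent step shifts each by exactly $\pm\rho R$. The coefficient in (1) is then, up to a negligible error,
$$\psi^\circ=\alpha jy-(1-\alpha)\,\mathbf 1\{y=-j\}\,\mathbf 1\{z+b+\rho R\ge0\}.\tag{3}$$
The last term pushes $b$ down, and weight decay pushes it up. The two balance at $b=-\rho\sqrt d+O(1)$. There the indicator responds to the fluctuation $R-\sqrt d$, which has constant order.

**The norm amplifies the signal.** The variable $s$ enters $z+\rho R$ approximately as $qs+\rho s^2/(2\sqrt d)$. The gradient correlates with the label through the coefficient of $s^{k-1}$ in the averaged indicator. For SGD, each power of $s$ costs a factor $q\approx d^{-1/2}$. For SAM, the quadratic term supplies two powers of $s$ at that same cost.

**Lemma 4.3 (Informal statement of Lemma C.2).** Near the equilibrium bias, a neuron with $j=j^*$ and $d^{-1/2}\lesssim q\ll1$ satisfies
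$$\mathbb E[\psi^\circ(s-qz)]\ \ge\ c\,q\,(q+d^{-1/4})^{k-2}.$$

The corresponding quantity for SGD is $O(q^{k-1})$. The terms contributing to Lemma 4.3 could in principle cancel. They do not, because the equilibrium lies in the Gaussian tail, where all relevant derivatives of $\Phi$ are positive.

**Width completes the task.** For a general link, a neuron may stall at an overlap below one. We show that its remaining component keeps its random initial direction. These components act as independent noise across neurons, and the output layer averages them away.

## 5 Related Work

**Sharpness-Aware Minimization.** Andriushchenko and Flammarion (2022) studied the implicit bias of SAM in diagonal linear networks, and Baek et al. (2024) studied its robustness to label noise. The idea of analyzing SAM through flipped activations is due to Z. Chen et al. (2023).

Arnaboldi et al. (2024) showed that an extra gradient step on the same example, including unnormalized SAM, acts as a label transformation. This yields weak recovery of polynomial links from $\tilde O(d)$ samples. Lee et al. (2024) obtained related guarantees by reusing batches, with rate $\tilde O(d^{k-1})$ at generative exponent $k\ge2$. Label transformations cannot lower the exponent of binary labels, so they do not account for Theorem 4.2.

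**Single-Index Models.** The rate $d^{k/2}$ was previously reached by the following methods.

- Damian et al. (2023) run SGD on an explicitly smoothed loss, with the link known. The shape of the drift in Lemma 4.3 parallels theirs.
- Damian et al. (2024) use a partial-trace estimator.
- S. Chen et al. (2025) train a network with an activation built from $k$, averaging over $\tilde\Theta(d^{(k+1)/2})$ random weight perturbations per step.
- Wei et al. (2026) use time averages of Langevin dynamics on the empirical loss, with the link known.

The importance of the input norm was discovered by Joshi et al. (2025). They observed that SGD essentially ignores $\|x\|_2$, and showed that statistical-query algorithms must use it to achieve the optimal running time. We show that SAM extracts this information without being designed to. Our division of the dynamics into drift and martingale parts follows Ben Arous et al. (2021).

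## 6 Conclusion

In Gaussian single-index classification, the ascent step of SAM lowers the sample exponent of one-pass training from $k-1$ to $k/2$, the conjectured limit for efficient algorithms.

The results are asymptotic in $d$. They use batch size one for SAM, normalized weights, a small leak, and redrawn biases in Stage 2. Theorem 3.1 covers neither multi-pass SGD nor several neurons coupled by the logistic loss, so the direct separation is proved for the linear loss. Extending Theorem 4.2 to perturbations shared by a mini-batch, and to multi-index models, remains open.

## Appendix A. Preliminary Lemmas

**Lemma A.1.** Let $Y_t$ be $\mathcal F_{t+1}$-measurable with $|Y_t|\le\Delta$. Suppose $\mathbb E[Y_t\mid\mathcal F_t]\ge\theta>0$ on an event $\mathcal A_t\in\mathcal F_t$, and fix a slack $a>0$. With probability at least $1-T^2e^{-\theta a/\Delta^2}$,
$$\sum_{t=u}^{u+n-1}Y_t\ge\frac{\theta n}2-a$$
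for every stretch of steps in $[0,T)$ throughout which $\mathcal A_t$ occurs.

*Proof.* A violation forces the sum of the $Y_t-\mathbb E[Y_t\mid\mathcal F_t]$ over the stretch to be below $-(\theta n/2+a)$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-(\theta n/2+a)^2/(2n\Delta^2))\le e^{-\theta a/\Delta^2}$. Take a union bound over stretches. ∎

**Lemma A.2.** Let $Q\sim\chi^2_{d-2}$, let $\lambda=(2(d-2))^{-1/2}$, and let $F$ be the distribution function of $\lambda(d-2-Q)$. For each fixed $l\ge0$, $F^{(l)}\to\Phi^{(l)}$ uniformly. Moreover, $\Phi^{(l)}(t)>0$ whenever $0\le l\le k$ and $t\le-2\sqrt k$.

*Proof.* For $l=0$, convergence is the central limit theorem. The characteristic function has modulus $(1+2u^2/(d-2))^{-(d-2)/4}$, which decreases in $d$. Fourier inversion and dominated convergence therefore give the cases $l\ge1$.

For the last claim, $\Phi^{(l)}(t)=\mathrm{He}_{l-1}(-t)\phi(t)$ when $l\ge1$, and all zeros of $\mathrm{He}_{l-1}$ have modulus below $2\sqrt l$. ∎

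## Appendix B. Proofs for SGD

### B.1 Overlap Analysis

Condition on the past at a step with batch size $B$ and $|q|\le L/\sqrt d$. Write $\mu=qw+\bar qe'$ with $e'$ a unit vector orthogonal to $w$. Put $u_i=\langle e',x_i\rangle$, so that $s_i=qz_i+\bar qu_i$.

**Conditional law of $u_i$.** Fix a label value $y$, and expand $\pi_y(s)=\mathbb P(y\mid s)$ as $\sum_lc_l\mathrm{He}_l(s)/l!$. Then $c_0\ge p$, $|c_l|\le\sqrt{l!}$, and $c_l=0$ for $0<l<k$. Gaussian integration gives
$$\mathbb E[\pi_y(s)\mid z]=c_0+\sum_{l\ge k}\frac{c_lq^l\,\mathrm{He}_l(z)}{l!},\qquad \mathbb E[\pi_y(s)u\mid z]=\bar q\sum_{l\ge k}\frac{c_lq^{l-1}\,\mathrm{He}_{l-1}(z)}{(l-1)!}.$$
For a standard normal $G$ we have $\mathrm{He}_l(z)=\mathbb E(z+\mathrm iG)^l$, and hence
$$|\mathrm{He}_l(z)|\le(|z|+\sqrt l)^l\le\sqrt{l!}\,\big(\sqrt e(1+|z|)\big)^l.$$
Thus for $|z|\le L$, the law of $u$ given $(y,z)$ has density at most $(2/p)\phi$. Its mean is at most $\varepsilon_d=C(L^2/\sqrt d)^{k-1}$ in absolute value. After centering, it is sub-Gaussian with a variance proxy $\Lambda\ge1$ depending only on $p$.

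**One step.** If $\psi=0$, then $w$ does not move. Otherwise, the part of $\sum_i\psi_ix_i$ orthogonal to $w$ and $e'$ has squared norm $\|\psi\|_2^2Q$, where $Q\sim\chi^2_{d-2}$ is independent of $(y_i,z_i,u_i)_i$. Define
$$S=\frac{\|\psi\|_2^2Q}{1+\|\psi\|_2^2Q},\qquad X=\frac{\bar q\sum_i\psi_iu_i}{\|\psi\|_2},\qquad Z=\sqrt{1-S}\,q+\sqrt{S/Q}\,X.$$
The denominator in (2) is at least $(1+\|\psi\|_2^2Q)^{1/2}$, so the new overlap satisfies $|q'|\le|Z|$.

Condition further on $(y_i,z_i)_i$ and $Q$, with all $|z_i|\le L$ and $Q\ge d/2$. The $u_i$ remain independent. Hence $Z$ is sub-Gaussian with variance proxy $\varsigma^2=2S\Lambda/d$, and $|\mathbb EX|\le\sqrt B\varepsilon_d$. By Cauchy–Schwarz,
$$(\mathbb EZ)^2\le(1-S/2)\,(q^2+4B\varepsilon_d^2/d).$$

Put $a=d/(16\Lambda)$, so that $2a\varsigma^2=S/4$. Writing $e^{aZ^2}=\mathbb E_Ge^{\sqrt{2a}GZ}$ and integrating first in $Z$ gives
$$\mathbb Ee^{aZ^2}\le(1-S/4)^{-1/2}\exp\frac{a(\mathbb EZ)^2}{1-S/4}\le\exp\Big(\frac S4+\Big(1-\frac S4\Big)(aq^2+B\varepsilon_d^2)\Big).$$
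Here we used $1-S/2\le(1-S/4)^2$. The last exponent is a convex combination of $1$ and $aq^2+B\varepsilon_d^2$, so
$$\mathbb Ee^{aq'^2}\le e+e^{aq^2+B\varepsilon_d^2}.$$

**Iteration.** Let $V_t=e^{aq_t^2}$ if the conditions $|q|\le L/\sqrt d$, $|z_i|\le L$ and $Q\ge d/2$ held at all earlier steps, and let $V_t=0$ otherwise. Then $\mathbb EV_{t+1}\le e+e^{B_t\varepsilon_d^2}\,\mathbb EV_t$.

We have $\mathbb EV_0\le2$, since the even moments of $q_0$ are at most those of $N(0,1/d)$. Also $n\varepsilon_d^2=o(1)$. It follows that $\mathbb EV_t\le Cn$ for all $t$. Markov's inequality and a union bound show that the probability of ever having $|q_t|>L/\sqrt d$ is at most
$$Cn^2e^{-L^2/(16\Lambda)}+2ne^{-L^2/2}+ne^{-cd}.$$
This is negligible, which proves part 1 of Theorem 3.1.

### B.2 Test Error Analysis

Let $x'=x+(s'-s)\mu$, where $s'$ is an independent standard normal. Then $x'$ is independent of $y$. So $f_v(x')$ has loss at least that of the best constant, and $\mathbb P(yf_v(x')\le0)\ge p$.

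By part 1, $|f_v(x)-f_v(x')|\le Ld^{-1/4}|s-s'|$. Since the logistic loss is 1-Lipschitz, both claims of part 2 follow. ∎

## Appendix C. Proofs for SAM

Call an example *typical* if $|s|\le L$, $|R-\sqrt d|\le L$, and $|z|\le L$ for every current neuron. Given the past, an example is atypical with negligible probability. Thus all $T$ examples are typical w.o.p.

Whenever we apply Lemma A.1, we set the increment to zero on atypical examples and off the event $\mathcal A_t$. Restricting the expectations below to typical examples changes them negligibly.

Since $|\psi|\le1$, a typical example gives
$$|q'-q-\eta\psi(s-qz)|\le\eta^2d\,(|q|+2\eta L),\qquad |q'-q|\le3\eta L,\qquad \|w'-w\|_2\le2\eta\sqrt d.\tag{4}$$

### C.1 Activation Pattern Analysis

**Lemma C.1.** On a typical example, the following identities hold up to negligible errors.

(a) If all biases satisfy $|b|\le d^{1/4}$, then $\psi=\alpha\mathbf 1\{y=j\}-\mathbf 1\{y=-j\}$ for every neuron.

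(b) If all biases lie in $[-\rho\sqrt d-L,\,-2L]$, then $\psi=\psi^\circ$ for every neuron, with $\psi^\circ$ as in (3).

*Proof.* Write $u_{j,r}=\langle w_{j,r},x\rangle+b_{j,r}$. Since $\ell'<0$, the perturbed preactivation is
$$\tilde u_{j,r}=u_{j,r}-jy\,\frac{\tau R\,\sigma'(u_{j,r})}{\big(\sum_{j',r'}\sigma'(u_{j',r'})^2\big)^{1/2}}.$$

In case (a), the shift has size at least $\alpha\rho R$, while $|u_{j,r}|\le2d^{1/4}$. Hence $\tilde u_{y,r}\le-\alpha\rho R/2$ and $\tilde u_{-y,r}>0$.

In case (b), all $u_{j,r}$ are negative, so the shift has size exactly $\rho R$. Hence $\tilde u_{y,r}\le-\rho R$ and $\tilde u_{-y,r}=z+b+\rho R\ge-(2+\rho)L$.

In both cases,
$$yf(\tilde\Theta,x)=\frac1m\sum_r\big[\sigma(\tilde u_{y,r})-\sigma(\tilde u_{-y,r})\big]\le-c\sqrt d.$$
Both losses satisfy $1-e^t\le-\ell'(t)\le1$. So $\psi_{j,r}=jy\,\sigma'(\tilde u_{j,r})$ up to a negligible error, which gives both formulas. ∎

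We next average (3). Write $b=H-\rho\sqrt d$, with $H$ in a fixed compact set. Write $w=q\mu+\bar qe$ with $e$ a unit vector orthogonal to $\mu$, and put $\xi=\langle e,x\rangle$. Then
$$z=qs+\bar q\xi,\qquad s-qz=\bar q^2s-q\bar q\xi,\qquad R^2=1+s^2+\xi^2+Q,$$
where $Q\sim\chi^2_{d-2}$, and $(s,y)$, $\xi$ and $Q$ are independent.

The last indicator in (3) agrees with $\chi=\mathbf 1\{|z+b|\le\rho R\}$ unless $z>|b|$, an event of negligible probability. Squaring the inequality and using the notation of Lemma A.2,
$$\mathbb E[\chi\mid s,\xi,y]=F(A),\qquad A=h+\beta_dz+\lambda\,(s^2+\xi^2-z^2/\rho^2),\tag{5}$$
where $h=\lambda(d-1-b^2/\rho^2)$ and $\beta_d=2\lambda|b|/\rho^2$.

Put $\beta=\sqrt2/\rho$. Then $h\to\beta H$ and $\beta_d\to\beta$. Therefore, uniformly in $q\in[-1,1]$ and $H$,
$$\mathbb E\psi^\circ-\kappa b=\nu+\alpha\mathbb E[jy]-(1-\alpha)P_j(q,H)+o(1),\tag{6}$$
$$\mathbb E[\psi^\circ(s-qz)]=D_j(q,H)+o(1),\tag{7}$$
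where
$$\begin{aligned}P_j(q,H)&=\mathbb E\big[\mathbf 1\{y=-j\}\,\Phi(\beta(H+z))\big],\\ D_j(q,H)&=\alpha\bar q^2\,\mathbb E[jys]-(1-\alpha)\,\mathbb E\big[\mathbf 1\{y=-j\}\,\Phi(\beta(H+z))\,(s-qz)\big].\end{aligned}\tag{8}$$

Define $z_0$ by $\Phi(-z_0)=p/2$, and set
$$H_+=-2\sqrt{k(1+\beta^{-2})},\qquad \nu_0=\frac p7\,\Phi\big(\beta(H_+-1-z_0)\big).\tag{9}$$
The limit in (6) vanishes when $P_j$ equals $(\nu+\alpha\mathbb E[jy])/(1-\alpha)$, a number in $[\nu/2,3\nu]$. The function $P_j$ is continuous, has $\partial_HP_j>0$, and satisfies
$$\frac p2\,\Phi(\beta(H-z_0))\le P_j(q,H)\le\mathbb E\,\Phi(\beta(H+z)).$$
Hence the limit in (6) has a unique root $H_j^*(q)$, which is continuous on $[-1,1]$. This root lies in $[H_-+1,H_+-1]$ for a constant $H_-$ depending only on $\nu$ and $\rho$.

### C.2 Signal Amplification

**Lemma C.2.** There are constants $c_0,K_0>0$ and $q_*\in(0,1/2]$, independent of $m$, such that the following holds for large $d$. If $j=j^*$, $H\in[H_-,H_+]$ and $K_0/\sqrt d\le q\le q_*$, then
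$$\mathbb E[\psi^\circ(s-qz)]\ge c_0\,q\,\zeta^{k-2}\ge c_0\gamma q,\qquad \zeta=q+d^{-1/4}.$$

*Proof.* The first term of (3) contributes $\alpha\bar q^2\,\mathbb E[j^*ys]\ge0$.

For the second term, let $g(s)=j^*(\mathbb E[y\mid s]-\mathbb Ey)/2$. Then $\mathbb P(y=-j^*\mid s)=\mathbb P(y=-j^*)-g(s)$, and
$$|g|\le1,\qquad \mathbb E[g(s)s^l]=0\ \ (0\le l<k),\qquad g_k:=\mathbb E[g(s)s^k]>0.\tag{10}$$
The reflection $x\mapsto2zw-x$ preserves the law of $x$ and the value of $\chi$, and it reverses the sign of $s-qz$. So $\mathbb E[\chi\cdot(s-qz)]=0$. By (5), the second term of (3) therefore contributes $(1-\alpha)J$ up to a negligible error, where
$$J=\mathbb E\big[g(s)\,(\bar q^2s-q\bar q\xi)\,F(A)\big].$$

For fixed $\xi$ we have $A=A_0+A_1s+A_2s^2$, with
$$A_0=h+\beta_d\bar q\xi+\lambda\Big(1-\frac{\bar q^2}{\rho^2}\Big)\xi^2,\qquad A_1=\beta_dq\Big(1-\frac{\bar q\xi}{|b|}\Big),\qquad A_2=\lambda\Big(1-\frac{q^2}{\rho^2}\Big).$$
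Take $q_*\le\min\{1,\rho\}/2$, so that $\bar q^2\ge3/4$ and $A_2\in[3\lambda/4,\lambda]$. The chain rule gives
$$\frac1{l!}\,\partial_s^lF(A)=\sum_{0\le i\le l/2}\frac{F^{(l-i)}(A)\,(A_1+2A_2s)^{l-2i}A_2^i}{(l-2i)!\,i!}.\tag{11}$$

We have $|A_1+2A_2s|\le C\zeta(1+|s|+|\xi|)$ and $A_2\le\zeta^2$. By Lemma A.2, the Taylor polynomial of $F(A)$ at $s=0$ of degree $k-1$ thus has error at most $C\zeta^k(1+|s|+|\xi|)^{2k}$. By (10), only its top coefficient $U(\xi)$ contributes to $J$. Hence
$$J=\bar q^2g_k\,\mathbb EU(\xi)+O(\zeta^k).\tag{12}$$

The coefficient $U$ is given by (11) with $l=k-1$ and $s=0$. Put $\omega=(1+\beta^2\bar q^2)^{1/2}$. Lemma A.2 yields, uniformly in $q$ and $H$,
$$\begin{aligned}\mathbb E\Big[F^{(k-1-i)}(A_0)\Big(1-\frac{\bar q\xi}{|b|}\Big)^{k-1-2i}\Big]&=\mathbb E\,\Phi^{(k-1-i)}(\beta H+\beta\bar q\xi)+o(1)\\&=\omega^{-(k-1-i)}\,\Phi^{(k-1-i)}(\beta H/\omega)+o(1).\end{aligned}$$
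By (9), $\beta H/\omega$ lies in a compact subset of $(-\infty,-2\sqrt k]$. So every one of these expectations is at least a positive constant. It follows that
$$\mathbb EU\ge c\sum_{0\le i\le(k-1)/2}q^{k-1-2i}d^{-i/2}\ge c\,q\,\zeta^{k-2}.$$
For the last step, the sum is comparable to $q\zeta^{k-2}$ when $k$ is even, and to $\zeta^{k-1}\ge q\zeta^{k-2}$ when $k$ is odd.

Finally, $\zeta^2\le2(q_*+1/K_0)\,q$. For small $q_*$ and large $K_0$, the error in (12) is therefore at most half of the main term. This proves the first inequality. The second follows from $d^{-1/4}\le\zeta\le1$. ∎

### C.3 Training Dynamics

Set $t_0=\lfloor d^{1/4}\rfloor$ and $t_1=\lceil\sqrt d\,L^{5/2}\rceil$. For a neuron of sign $j$, let
$$E_t=b_t+\rho\sqrt d-H_j^*(q_t).$$

**Lemma C.3.** Fix $a\in(0,1]$. W.o.p., the hypothesis of Lemma C.1(b) holds for $t_0\le t\le T$, and every neuron has $|E_t|\le a$ for $t_1\le t\le T$.

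*Proof.* In both regimes of Lemma C.1, a bias moves by at most $2\eta_b$ per step. So regime (a) holds up to time $t_0$. There the mean increment is at most $\eta_b(\alpha-p+o(1))\le-\eta_bp/2$. Lemma A.1 applies with exponent of order $1/\eta_b=L^2$, and gives $-d^{1/4}\le b_{t_0}\le-3L$ for all neurons. Thus regime (b) holds at $t_0$, and $a\le E_{t_0}\le C\sqrt d$.

In regime (b), the mean increment of $b$ is $\eta_b(\mathbb E\psi^\circ-\kappa b)$ up to a negligible error. This expression decreases in $b$. By (6) and compactness, it is at most $-c\eta_b$ when $E_t\ge a/4$, and at least $c\eta_b$ when $E_t\le-a/4$.

By uniform continuity there is $M$ with $|H_j^*(q)-H_j^*(q')|\le a/4+M|q-q'|$ for all $q,q'$. By (4), $q$ moves by $o(\eta_b)$ per step.

Apply Lemma A.1 with slack $a/4$. Consider any $n$ consecutive steps in regime (b) during which $E_t\ge a/4$. Over these steps, the change in $b$ is at most $a/4-c\eta_bn/2$. So the change in $E$ is at most $a/2-c\eta_bn/4$. The symmetric statement holds when $E_t\le-a/4$. A single step changes $E$ by $o(1)$.

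As long as regime (b) persists, $E$ therefore enters $[-a/4,a/4]$ within $O(\sqrt d/\eta_b)=o(t_1)$ steps. Until then $b\le-3L+1$ and $E>0$, and afterwards $|E|\le a$. These bounds would also hold at the first exit from regime (b). They imply its hypothesis, so no exit occurs. ∎

Put $K=4K_0$. Call a neuron *good* if $j=j^*$ and $q_0\ge K/\sqrt d$. By (4), w.o.p., for all $t\le t_1$,
$$|q_t-q_0|\le3\eta Lt_1=o(d^{-1/2}),\qquad \|w_t-w_0\|_2\le2\eta\sqrt d\,t_1=o(1).\tag{13}$$

**Lemma C.4.** W.o.p., every good neuron has $q_t>0$ for all $t\le T$, and $q_T\ge q_*/2$.

*Proof.* Let $\mathcal A_t$ be the event that regime (b) holds, $H\in[H_-,H_+]$, and $K_0/\sqrt d\le q_t\le q_*$. On $\mathcal A_t$, a typical example changes $\log q$ by at most $\Delta=C\eta L\sqrt d=o(1)$.

Use Lemma C.2, (4), and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. The mean increment of $\log q$ on $\mathcal A_t$ is at least
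$$c_0\eta\gamma-C\eta^2L^2d\ \ge\ \theta:=c_0\eta\gamma/2,$$
because $\eta L^2d=\gamma/L^2$. Since $\theta/\Delta^2\ge cL^2$, the conclusion of Lemma A.1 with slack $1/2$ holds w.o.p.

By Lemma C.3, the first two requirements of $\mathcal A_t$ hold for all $t\ge t_1$. By (13), $q_{t_1}\ge3K_0/\sqrt d$. So $q$ cannot fall below $K_0/\sqrt d$ before it exceeds $q_*$. It does exceed $q_*$ before time $T$, since $\theta(T-t_1)\ge cL^2$ while $\log q_{t_1}\ge-L$.

Each later excursion below $q_*$ starts above $q_*-3\eta L$ and loses at most a factor $e^{1/2}$. So $q$ remains at least $q_*/2$. ∎

**Lemma C.5.** Fix $\varepsilon\in(0,1)$. With probability tending to one, every good neuron satisfies $\|w_T-q_T\mu-\bar q_Tw_0\|_2\le\varepsilon$.

*Proof.* We first show that a neuron which comes very close to $\mu$ stays close.

Substitute $u=z+H$ in (8). Each expectation involving $\Phi$ becomes the integral of a fixed bounded function of $(s,u)$ against a polynomial times $\phi_q(s,u-H)$. Here $\phi_q$ is the bivariate normal density with correlation $q$. Near any real point with $|q|<1$, this kernel is holomorphic in $(q,H)$ and has uniform Gaussian decay. So $P_j$ and $D_j$ are real analytic on $(-1,1)\times\mathbb R$.

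By the implicit function theorem, $D^*(q)=D_{j^*}(q,H^*_{j^*}(q))$ is analytic on $(-1,1)$. By Lemma C.2 and (7), it is positive on $(0,q_*]$. Its zeros are therefore isolated. Choose $0<q_-<q_+<1$ such that $\bar q_-\le\varepsilon/2$ and $D^*$ has no zero in $[q_-,q_+]$.

Apply Lemma C.3 with a small enough $a$. By (4) and (7), the mean increment of $q$ on $[q_-,q_+]$ then has a fixed sign and size at least $c\eta$. By Lemma A.1 with slack $(q_+-q_-)/2$, w.o.p. $q$ never crosses this interval against that sign.

Suppose that $q$ ever exceeds $q_+$. Then the sign is positive, so $q_T\ge q_-$. The norm in the statement is then at most $2\bar q_T\le\varepsilon$.

It remains to treat trajectories that stay in $[0,q_+]$. Let $t_2$ be the first time from $t_1$ on at which $q\notin[0,q_+]$ or regime (b) fails, capped at $T$. Write $w_t=q_t\mu+\bar q_te_t$, and let $x^\perp$ be the part of $x$ orthogonal to $\mu$ and $e_t$. By (1), $e_{t+1}$ is the normalization of
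$$\big(\bar q+\eta\psi(\xi-z\bar q)\big)e_t+\eta\psi\,x^\perp.$$

For $t_1\le t<t_2$ we have $\bar q\ge\bar q_+$, and a typical example has $|\xi|\le CL$. Hence
$$e_{t+1}-e_t=(\eta/\bar q)\,\psi^\circ x^\perp+O(\eta^2d)$$
in Euclidean norm. The leading term has mean zero, since $\psi^\circ$ is even in $x^\perp$. Summing conditional means gives
$$\mathbb E\big[1-\langle e_{t_2},e_{t_1}\rangle\big]\le CT\eta^2d=O(L^{-2}).$$
By Markov's inequality, $\|e_{t_2}-e_{t_1}\|_2\to0$ in probability. On the trajectories considered, $t_2=T$ w.o.p., and $e_{t_1}=w_0+o(1)$ by (13). This proves the claim. ∎

Lemmas C.4 and C.5 prove part 1 of Theorem 4.2.

### C.4 Test Error Analysis

**Lemma C.6.** Let $G\in L^2(\phi)$ and $c,\varepsilon,\delta\in(0,1)$. There are $N,M$ with the following property. Fix any $q_1,\dots,q_N\in[c,1]$, and draw $b_1,\dots,b_N$ independently from $N(0,1)$. With probability at least $1-\delta$, there is $v$ with $\|v\|_2\le M$ and
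$$\mathbb E\Big|G(s)-\sum_{r=1}^Nv_r\,\sigma(q_rs+\bar q_r\xi_r+b_r)\Big|\le\varepsilon,$$
where the expectation is over independent standard normals $s,\xi_1,\dots,\xi_N$.

*Proof.* Put $S_{q,b}(s)=\mathbb E_\xi\,\sigma(qs+\bar q\xi+b)$. The map $(q,b)\mapsto S_{q,b}$ is continuous into $L^2(\phi)$.

For each $q\in(0,1]$, the span of $\{S_{q,b}\}_{b\in\mathbb R}$ is dense. To see this, let $G'$ be orthogonal to it. Second differences of $\sigma(z+b)$ in $b$ produce all hat functions of $z=qs+\bar q\xi$. So the signed measure $\mathbb E[G'(s)\mathbf 1\{z\in\cdot\}]$ is zero. Its Fourier transform is $e^{-u^2\bar q^2/2}\,\mathbb E[G'(s)e^{\mathrm iuqs}]$, which forces $G'=0$.

By continuity and compactness, $[c,1]$ is covered by finitely many intervals $I$ of the following kind. There are finitely many numbers $a_i$ and disjoint open intervals $J_i$ such that
$$\Big\|G-\sum_ia_iS_{q^{(i)},b^{(i)}}\Big\|_{L^2(\phi)}\le\varepsilon/2\quad\text{whenever all }q^{(i)}\in I\text{ and }b^{(i)}\in J_i.$$
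One of these intervals $I$ contains a fixed fraction of the $q_r$. Given $N'$, take $N$ so large that, with probability at least $1-\delta$, each $J_i$ contains at least $N'$ of the corresponding biases.

For each $i$, give $N'$ such neurons the weight $a_i/N'$, and give all other neurons weight zero. The conditional mean of the resulting sum given $s$ is an average of $N'$ approximants as above. It is therefore within $\varepsilon/2$ of $G$. Since $\sigma$ is 1-Lipschitz, the conditional variance is at most $\sum_ia_i^2/N'$, which is at most $\varepsilon^2/4$ for large $N'$. The cover is finite, so $N'$, $N$ and $M$ can be chosen uniformly. ∎

*Proof of Theorem 4.2, part 2.* Let $\mathcal L$ denote the test loss and $\mathcal L^*$ its Bayes value. Put $\varepsilon=\delta\epsilon^2/16$. Clipping the log-odds of $\pi$ at a high level gives a bounded $G$ with $\mathcal L(G(s))\le\mathcal L^*+\varepsilon$. Take $N,M$ from Lemma C.6 with parameters $(q_*/2,\varepsilon,\delta/8)$.

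The $m$ neurons of sign $j^*$ are good independently, each with probability tending to $\Phi(-K)$. Choose $m_0$ so that at least $N$ are good with probability at least $1-\delta/8$.

The initial weights of these neurons, together with $\mu$, have pairwise inner products tending to zero in probability. By part 1 and Gram–Schmidt, there are orthonormal vectors $\mu,e_1,\dots,e_N$ such that the trained weights equal $q_r\mu+\bar q_re_r+o(1)$, with $q_r\ge q_*/2$.

The new biases are independent of Stage 1, and both $\sigma$ and the logistic loss are 1-Lipschitz. So Lemma C.6 gives, with probability at least $1-\delta/4-o(1)$, a vector $v^*$ with
$$\|v^*\|_2\le M,\qquad \mathcal L(f_{v^*})\le\mathcal L^*+3\varepsilon.$$
This vector is feasible in Stage 2 for large $d$.

Condition on the weights and biases. The Stage 2 objective is convex, and its stochastic gradients have second moment at most $\Gamma=\sum_{j,r}(1+b_{j,r}^2)$. Expanding $\|v_{t+1}-v^*\|_2^2$ and summing over the $d$ steps gives the usual bound for the average iterate $\bar v$:
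$$\mathbb E\,\mathcal L(f_{\bar v})\le\mathcal L(f_{v^*})+\frac{M^2+\Gamma}{2\sqrt d}.$$
The last term is at most $\varepsilon$ with probability tending to one. The excess loss is nonnegative, so by Markov's inequality it exceeds $\epsilon^2/2$ with conditional probability at most $8\varepsilon/\epsilon^2=\delta/2$. For large $d$ we conclude that $\mathcal L(f_{\bar v})-\mathcal L^*\le\epsilon^2/2$ with probability at least $1-\delta$.

Finally, consider an input at which $f_{\bar v}$ disagrees with the Bayes classifier. The conditional excess error there is $|2\pi(s)-1|$. By Pinsker's inequality, the conditional excess logistic loss is at least $(2\pi(s)-1)^2/2$. Jensen's inequality then bounds the excess test error by $\sqrt{2(\mathcal L(f_{\bar v})-\mathcal L^*)}\le\epsilon$. ∎
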